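\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\fn}[1]{\mathit{#1}}
\newcommand{\Sk}{\fn{Sk}}
\newcommand{\kn}{\mathrm{known}\;}
\newcommand{\add}{\fn{add}}
\newcommand{\rem}{\fn{remove}}
\newcommand{\eql}{\fn{equal}}
\newcommand{\dsj}{\fn{disjoint}}
\newcommand{\ise}{\fn{isEmpty}}
\newcommand{\rn}[1]{\textsc{(#1)}}

\begin{document}
\title{A Pigeonhole Proof of Instantiation Termination for an
E-matching-Based Set Theory Axiomatisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Pigeonhole Proof of Instantiation Termination}
\institute{}
\maketitle

\begin{abstract}
Ge, Garcia and Summers gave an operational semantics for E-matching and
showed that, in this semantics, a set theory axiomatisation adapted from
Dafny and Viper has no infinite run from any finite set of ground literals.
Their argument uses a lexicographic progress measure and seventeen
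invariants.

We prove the same theorem, for the same axioms, triggers and transition
relation, from one invariant: every known term is known equal to a member of
a finite set that is fixed by the input. Termination then follows from the
pigeonhole principle.
\end{abstract}

\section{Introduction}

Program verifiers often describe data types to an SMT solver by quantified
axioms. The solver instantiates these by
\emph{E-matching}~\cite{Simplify,deMoura}: an axiom fires when terms of a
prescribed shape, its \emph{triggers}, are known modulo the current
equalities. Since an instance can supply the terms that trigger further
instances, this process need not stop. An axiomatisation for which it always
stops is said to have \emph{instantiation termination}.

Ge, Garcia and Summers~\cite{GGS} modelled E-matching by a small-step
semantics, and proved instantiation termination in that model for 34 axioms
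about sets, some with Skolem functions or nested quantifiers. Their theorem
covers every finite set of ground input literals and every interleaving of
instantiations and case splits, with no fairness assumption. To prove it,
they choose representatives for the equivalence classes of each state,
estimate from these how many instantiations may remain, and show that a
lexicographic measure built on the estimate decreases. Eleven general and six
problem-specific invariants support the argument.

This paper gives a shorter proof, which counts the instantiations already
made. It has three steps:
\begin{enumerate}
\item We write predicate literals as equations, after which all equations in
  the axioms have one common shape (Lemma~\ref{lem:shape}).
\item We deduce that every known term is known equal to a member of a fixed
  finite set $U$ (Lemma~\ref{lem:anchor}).
\item We label each instantiation with a tuple over $U$, and observe that no
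  quantifier can use a label twice (Theorem~\ref{thm:main}).
\end{enumerate}
The proof occupies Sec.~\ref{sec:proof} and uses no result from the
literature. The semantics, the axioms and the theorem are those
of~\cite{GGS}, and $U$ is a small modification of a set used there.
Section~\ref{sec:related} discusses this and other sources of the ideas.

\section{Problem Statement}

If only finitely many terms could become known, termination would be easy.
Two examples show what has to be handled instead. They use axioms from
Table~\ref{tab:axioms}, and $c,d$ are set constants.

\begin{example}\label{ex:terms}
The single input literal $c=c\cup d$ makes infinitely many terms known:
$c\cup d$, $(c\cup d)\cup d$, and so on. The axioms also build new set terms.
Instantiating (union-disjoint) with $c,d$ and case-splitting may add the
equation $(c\cup d)\setminus c=d$. Its left side is new, but the equation
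that makes it known also puts it in the class of the old term $d$.
\end{example}

\begin{example}\label{ex:classes}
Some steps create new equivalence classes. From the input $\ise(c)$, the
axiom (isEmpty-intro-1) yields a clause containing the Skolem term
$\Sk_{ie}(c)$; from the input $\neg\ise(c)$, it yields the same clause, and
a case split can then make that term known. Likewise, from the input
$\ise(c)$, instantiating (isEmpty-elim-2) and case-splitting may add
$\eql(c,\emptyset)$. The term $\emptyset$ is then known, but not yet known
equal to $c$.
\end{example}

We must therefore count terms modulo equality, while that equality changes
along the run. Our objective is to show that Skolem terms and $\emptyset$ are
the only sources of new classes of elements and sets, and that these classes
can all be named in advance.

\section{The Operational Semantics for E-matching}\label{sec:semantics}

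We restate the model of~\cite[Secs.~3.1--3.5]{GGS} in lighter notation.

\subsection{Preliminaries}

Terms, equations and substitutions are well-sorted. As in~\cite{GGS},
predicate literals $P(\vec t\,)$ and $\neg P(\vec t\,)$ stand for the
equations $P(\vec t\,)=\top$ and $P(\vec t\,)=\bot$. Thus every
\emph{literal} is an equation or a disequation.

A \emph{clause} is a disjunction of literals and quantifiers. A
\emph{quantifier} has the form
$(\forall\vec x.\,[T_1]\dots[T_m]\,B)^{\alpha}$, where the \emph{body} $B$ is
a conjunction of clauses. Each \emph{trigger set} $T_k$ is a set of terms in
which all the variables $\vec x$ occur. The \emph{tag} $\alpha$ names the
quantifier. The tag of an inner quantifier has the outer variables as
parameters, and substitution acts on these too.

\subsection{States and E-interfaces}

\begin{definition}[States]
A \emph{state} is either terminal ($\lozenge$ or $\bot$) or a tuple
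$\langle W,A,E,H\rangle$. Here $W$ is a set of quantifiers, $A$ is a set of
clauses, the \emph{E-interface} $E$ is a set of ground literals, and the
\emph{E-history} $H$ is a set of pairs $(\alpha:\vec r\,)$ of a tag and a
tuple of ground terms.
\end{definition}

\begin{definition}[E-interface Judgements]\label{def:judgements}
Relative to $E$, the judgements $\kn t$ and $t\sim t'$ (``known equal'') are
defined inductively by the following rules.
\begin{gather*}
\frac{(t=t')\in E}{t\sim t'}\,\rn{in}\qquad
\frac{t\sim t'\qquad \kn g(\dots,t,\dots)}
     {g(\dots,t,\dots)\sim g(\dots,t',\dots)}\,\rn{cong}\\[1ex]
\frac{\kn t}{t\sim t}\,\rn{refl}\qquad
\frac{t\sim t'}{t'\sim t}\,\rn{sym}\qquad
\frac{t\sim t'\qquad t'\sim t''}{t\sim t''}\,\rn{tran}\\[1ex]
\frac{t\sim t'}{\kn t}\,\rn{kn-eq}\qquad
\frac{\kn g(\dots,t,\dots)}{\kn t}\,\rn{kn-sub}
\end{gather*}
``Known disequal'' is the least symmetric relation that contains the
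disequations of $E$ and is closed under replacing a side by a known equal
term. $E$ is \emph{inconsistent} if two terms are both known equal and known
disequal.
\end{definition}

A clause is \emph{verified} if one of its disjuncts is a quantifier in $W$,
an equation whose sides are known equal, or a disequation whose sides are
known disequal.

\subsection{State Transitions}

\begin{definition}[State Transitions]\label{def:transitions}
Terminal states have no successors. A state $\langle W,A,E,H\rangle$ can take
the following steps.\footnote{In~\cite{GGS}, adding literals to $E$ is
defined as a minimal extension of its judgements. We realise it by set union,
as the proofs in~\cite[Appx.~B]{GGS} do.}
\begin{description}
\item[\rn{inst}] Choose $(\forall\vec x.\,[T_1]\dots[T_m]\,B)^\alpha\in W$
  and ground terms $\vec r$ such that all terms of some
  $T_k[\vec r/\vec x]$ are known, and no $(\alpha:\vec r\,')\in H$ has
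  $\vec r\sim\vec r\,'$ componentwise. Add $(\alpha:\vec r\,)$ to $H$. Add
  each clause of $B[\vec r/\vec x]$ to $E$ if it is a single literal, to $W$
  if it is a single quantifier, and to $A$ otherwise.
\item[\rn{split}] Choose a non-empty set of disjuncts of unverified clauses
  of $A$. Add its literals to $E$ and its quantifiers to $W$.
\item[\rn{bot}] If $E$ is inconsistent, move to $\bot$.
\item[\rn{sat}] If none of the above applies, move to $\lozenge$.
\end{description}
A \emph{trace} is a sequence of consecutive steps.
\end{definition}

All four components of a state only grow along a trace. Hence known terms,
known equalities and verified clauses \emph{persist} in all later
non-terminal states.

\section{Proving Instantiation Termination}\label{sec:proof}

\subsection{Axiomatisation for Set Theory}

Table~\ref{tab:axioms} lists the axiomatisation $W_0$
of~\cite[Appx.~C.1]{GGS}.\footnote{The variable $y$ of (remove-intro-3) is
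missing from its binder in~\cite{GGS}; we bind it.} It has a sort $T$ of
elements and a distinct sort $\fn{Set}(T)$ of sets. The usual set notation
abbreviates uninterpreted symbols, so that $x\notin a$, for instance, is the
equation $\fn{member}(x,a)=\bot$. The four Skolem symbols $\Sk_{ss}$,
$\Sk_{eq}$, $\Sk_{dj}$ and $\Sk_{ie}$ take sets as arguments and return
elements.

\begin{table}[p]
\caption{The 34 axioms of $W_0$, from~\cite{GGS}. Each is universally
quantified over its free variables and tagged with its name; $a,b$ are sets
and $x,y$ are elements.}\label{tab:axioms}
\centering\scriptsize
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\hline
Name & Trigger sets & Body\\
\hline
singleton-intro-1 & $[\{x\}]$ & $x\in\{x\}$\\
singleton-intro-2 & $[y\in\{x\}]$ & $y\in\{x\}\vee x\neq y$\\
singleton-elim & $[y\in\{x\}]$ & $y\notin\{x\}\vee x=y$\\
add-intro-1 & $\Theta_{\add}$ & $y\in\add(x,a)\vee y\notin a$\\
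add-intro-2 & $[\add(x,a)]$ & $x\in\add(x,a)$\\
add-intro-3 & $\Theta_{\add}$ & $y\in\add(x,a)\vee y\neq x$\\
add-elim & $\Theta_{\add}$ & $y\notin\add(x,a)\vee x=y\vee y\in a$\\
remove-intro-1 & $\Theta_{\rem}$ & $y=x\vee y\notin a\vee y\in\rem(x,a)$\\
remove-intro-2 & $[\rem(x,a)]$ & $x\notin\rem(x,a)$\\
remove-intro-3 & $\Theta_{\rem}$ & $y\notin\rem(x,a)\vee y\neq x$\\
remove-elim & $\Theta_{\rem}$ & $(y\notin\rem(x,a)\vee y\neq x)\wedge{}$\\
 & & $(y\notin\rem(x,a)\vee y\in a)$\\
union-intro-1 & $[x\in a\cup b]\,[a\cup b,\,x\in a]$
  & $x\in a\cup b\vee x\notin a$\\
union-intro-2 & $[x\in a\cup b]\,[a\cup b,\,x\in b]$
  & $x\in a\cup b\vee x\notin b$\\
union-elim & $\Theta_\cup$ & $x\notin a\cup b\vee x\in a\vee x\in b$\\
union-disjoint & $[a\cup b]$
  & $(\neg\dsj(a,b)\vee(a\cup b)\setminus a=b)\wedge{}$\\
 & & $(\neg\dsj(a,b)\vee(a\cup b)\setminus b=a)$\\
union-right & $[(a\cup b)\cup b]$ & $(a\cup b)\cup b=a\cup b$\\
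union-left & $[a\cup(a\cup b)]$ & $a\cup(a\cup b)=a\cup b$\\
inter-intro & $\Theta_\cap$ & $x\in a\cap b\vee x\notin a\vee x\notin b$\\
inter-elim & $\Theta_\cap$
  & $(x\notin a\cap b\vee x\in a)\wedge(x\notin a\cap b\vee x\in b)$\\
inter-right & $[(a\cap b)\cap b]$ & $(a\cap b)\cap b=a\cap b$\\
inter-left & $[a\cap(a\cap b)]$ & $a\cap(a\cap b)=a\cap b$\\
diff-intro & $\Theta_\setminus$
  & $x\in a\setminus b\vee x\notin a\vee x\in b$\\
diff-elim & $\Theta_\setminus$
  & $(x\notin a\setminus b\vee x\in a)\wedge
     (x\notin a\setminus b\vee x\notin b)$\\
\hline
empty & $[x\in\emptyset]$ & $x\notin\emptyset$\\
subset-intro & $[a\subseteq b]$
  & $(a\subseteq b\vee k_{ss}\in a)\wedge(a\subseteq b\vee k_{ss}\notin b)$\\
subset-elim & $[a\subseteq b]$
  & $a\not\subseteq b\vee\forall x.[x\in a][x\in b]\,(x\notin a\vee x\in b)$\\
equal-sets-intro & $[\eql(a,b)]$
  & $(\eql(a,b)\vee k_{eq}\in a\vee k_{eq}\in b)\wedge{}$\\
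 & & $(\eql(a,b)\vee k_{eq}\notin a\vee k_{eq}\notin b)$\\
equal-sets-ext. & $[\eql(a,b)]$ & $\neg\eql(a,b)\vee a=b$\\
disjoint-intro & $[\dsj(a,b)]$ & $(\dsj(a,b)\vee k_{dj}\in a)\wedge{}$\\
 & & $(\dsj(a,b)\vee k_{dj}\in b)$\\
disjoint-elim & $[\dsj(a,b)]$ & $\neg\dsj(a,b)\vee{}$\\
 & & $\forall x.[x\in a][x\in b]\,(x\notin a\vee x\notin b)$\\
isEmpty-intro-1 & $[\ise(a)]$ & $\ise(a)\vee\Sk_{ie}(a)\in a$\\
isEmpty-intro-2 & $[\ise(a)]\,[\eql(a,\emptyset)]$
  & $\ise(a)\vee\neg\eql(a,\emptyset)$\\
isEmpty-elim-1 & $[\ise(a)]$
  & $\neg\ise(a)\vee\forall x.[x\in a]\,x\notin a$\\
isEmpty-elim-2 & $[\ise(a)]\,[\eql(a,\emptyset)]$
  & $\neg\ise(a)\vee\eql(a,\emptyset)$\\
\hline
\end{tabular}
\begin{align*}
\Theta_f&=[y\in f(x,a)]\,[f(x,a),\,y\in a]
  &&\text{for } f\in\{\add,\rem\},\\
\Theta_\circ&=[x\in a\circ b]\,[a\circ b,\,x\in a]\,[a\circ b,\,x\in b]
  &&\text{for } {\circ}\in\{\cup,\cap,\setminus\},\\
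k_\nu&=\Sk_\nu(a,b) &&\text{for } \nu\in\{ss,eq,dj\}.
\end{align*}
\end{table}

\begin{lemma}[Shape of the Axioms]\label{lem:shape}
Let $p=q$ be an equation in a body in Table~\ref{tab:axioms}, and let $Q$ be
the innermost quantifier enclosing it. Every proper subterm of $p$, and every
subterm of $q$, is
\begin{enumerate}
\item[(a)] a variable, or a term that occurs in every trigger set of $Q$; or
\item[(b)] one of the constants $\top$, $\bot$, $\emptyset$; or
\item[(c)] a Skolem symbol applied to set variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from variables, $\top$ and $\bot$, each axiom in the upper block has
just one term in these positions. It is $\{x\}$, $\add(x,a)$, $\rem(x,a)$,
$a\cup b$, $a\cap b$ or $a\setminus b$, and it occurs in every trigger set of
that axiom. In the lower block, these positions hold only variables and terms
of kinds (b) and (c). \qed
\end{proof}

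The lemma places no condition on $p$ itself. This lets us treat predicate
atoms and the new set terms of Example~\ref{ex:terms} in the same way.

\subsection{A Finite Set of Anchors}

Fix a finite set $L$ of ground literals.\footnote{Finiteness is tacit
in~\cite{GGS}, and is necessary: infinitely many unrelated singleton terms in
$L$ would allow infinitely many instantiations of (singleton-intro-1). The
literals may use further uninterpreted symbols.} The \emph{initial state} is
\[
s_0=\langle W_0,\;\varnothing,\;L\cup\{\top\neq\bot\},\;\varnothing\rangle .
\]

\begin{definition}[Anchors]
Let $U_0$ consist of $\top$, $\bot$, the term $\emptyset$, and all subterms
of literals in $L$. Let $U$ consist of $U_0$ and all applications of the four
Skolem symbols to set-sorted members of $U_0$. A term $t$ is \emph{anchored}
in a state if $t\sim u$ holds there for some $u\in U$.
\end{definition}

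The set $U$ is finite. Since Skolem terms have sort $T$, all set-sorted
members of $U$ lie in $U_0$. Hence \emph{$U$ is closed under the Skolem
symbols}.

\subsection{Invariant and Termination Theorem}

\begin{lemma}[Invariant]\label{lem:anchor}
In every non-terminal state of a trace from $s_0$, every known term is
anchored.
\end{lemma}

\begin{proof}
We use strong induction along the trace. Consider a state with E-interface
$E$. By the induction hypothesis and persistence,
\begin{equation}\label{eq:earlier}
\text{every term known in an earlier state is anchored in this one.}
\end{equation}
We show, by induction on derivations from $E$, that all terms occurring in a
derivable judgement, subterms included, are anchored. Only two rules of
Def.~\ref{def:judgements} can have a term in the conclusion that occurs in no
premise judgement.

In \rn{cong}, the only such term is $g(\dots,t',\dots)$. The conclusion
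equates it with $g(\dots,t,\dots)$, which occurs in a premise and so is
anchored.

In \rn{in}, the conclusion is an equation of $E$. All its subterms are known,
so those that lie in $U$ are anchored by \rn{refl}. This settles the
equations of $L$. Any other equation of $E$ came from an earlier
instantiation, either directly or through a clause that was then split. It is
therefore $p\sigma=q\sigma$, with $p=q$ and $Q$ as in Lemma~\ref{lem:shape}.
Here $\sigma$ consists of the substitution used in that instantiation and, if
$Q$ is an inner quantifier, the one used before it for the enclosing axiom.
Let $t$ be a proper subterm of $p$ or a subterm of $q$. Then $t\sigma$ is
anchored, by the cases of Lemma~\ref{lem:shape}:
\begin{enumerate}
\item[(a)] The term $t\sigma$ occurs in the trigger instance matched by one
  of these instantiations, since a trigger set contains all the variables
  that its quantifier binds. So $t\sigma$ was known in an earlier state, and
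  \eqref{eq:earlier} applies.
\item[(b)] The term $t\sigma=t$ lies in $U$.
\item[(c)] Let $t=\Sk(\vec a)$. By case (a), $\vec a\sigma\sim\vec u$ for
  some tuple $\vec u$ over $U$, whose members are sets because $\sim$
  respects sorts. As $t\sigma$ is known, applying \rn{cong} to each argument
  in turn gives $t\sigma\sim\Sk(\vec u)\in U$.
\end{enumerate}
The one remaining subterm is $p\sigma$, which is known equal to the anchored
term $q\sigma$. \qed
\end{proof}

\begin{theorem}[Instantiation Termination for Set Theory]\label{thm:main}
For every finite set $L$ of ground literals, every trace from $s_0$ under the
transitions of Def.~\ref{def:transitions} is finite.
\end{theorem}

\begin{proof}
Fix a trace. When a quantifier is instantiated with $\vec r$, the terms
$\vec r$ are known, as they occur in the matched trigger instance. By
Lemma~\ref{lem:anchor}, we can label the step with a tuple $\vec u$ over $U$
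such that $\vec r\sim\vec u$ holds just before the step.

Suppose that one quantifier were instantiated with $\vec r\,'$ and later with
$\vec r$, under the same label $\vec u$. Just before the later step,
persistence gives $\vec r\sim\vec u\sim\vec r\,'$, and the earlier
instantiation is recorded in $H$. So \rn{inst} forbids that step. Hence a
quantifier binding $k$ variables is instantiated at most $|U|^k$ times.

In particular, the 34 axioms are instantiated finitely often. Every other
quantifier in $W$ occurs in one of these finitely many instances, because
inner quantifiers contain no further quantifiers. So the trace has finitely
many \rn{inst} steps in all, and finitely many clauses ever enter $A$. Each
\rn{split} makes at least one unverified clause verified, and that clause
stays verified. So there are also finitely many \rn{split} steps. Finally, a
\rn{bot} or \rn{sat} step ends the trace. \qed
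\end{proof}

This is Theorem~1 of~\cite{GGS}.

\begin{remark}[Variants]
The proof also covers three variations that appear in~\cite{GGS}.
\begin{enumerate}
\item The initial state may contain finitely many ground quantifier-free
  clauses. Put their subterms in $U_0$ and treat their literals like those
  of $L$.
\item The sides of a disequation in $E$ may count as known, as
  in~\cite[Example~1]{GGS}. The extra rule is handled like \rn{in}, since
  every disequation in the axioms is between variables, which fall under
  case (a).
\item Tags may be compared modulo known equality of their
  parameters~\cite[Sec.~3.6]{GGS}. In the history test, this only forbids
  more instantiations. One may also decline to add a quantifier to $W$ when
  an equivalently tagged one is present, provided that the latter counts as
  verifying the clause. The proviso ensures that each \rn{split} still
  verifies a clause; without it, a split could leave the state unchanged.
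\end{enumerate}
\end{remark}

\section{Related Work}\label{sec:related}

The closest work is that of Ge, Garcia and Summers~\cite{GGS}, whose proof of
Theorem~\ref{thm:main} is the only other one we know. Our set $U$ is
essentially their overapproximation of the initial basis by Skolem terms, and
Lemma~\ref{lem:anchor} corresponds to their ``inherited basis'' invariant.
What we add is that this invariant has a short direct proof, and that it
suffices by itself. Anchors need not be known or pairwise distinct, so there
is no basis to choose again when classes merge. Inner quantifiers are counted
after they arise, so there is no estimate of future matches. With these go
the progress measure and its descent lemma.

Including $\emptyset$ in $U$ also repairs a small oversight. The
overapproximation in~\cite{GGS} adds no set-sorted terms. As printed
in~\cite[Appx.~B]{GGS}, the invariants ``basis after a step'' and ``inherited
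basis'' therefore fail on the last run of Example~\ref{ex:classes}, where
$\emptyset$ forms a new class. The theorem itself is unaffected.

Proving termination by confining a run to finitely many terms modulo equality
is an established idea. Dross et al.~\cite{Dross} bound the terms that can be
generated when proving termination in their logic with triggers. Bansal et
al.~\cite{Bansal} decide local theory extensions by E-matching. Their
procedure skips instances equivalent to earlier ones and stops because its
instances come from a fixed finite set, which is the principle behind our
labels. For $\Psi$-local extensions~\cite{Ihlemann}, they add the necessary
extra terms in advance. Their procedure derives its own patterns from flat,
linear axioms, whereas here the triggers are prescribed and new terms arise
during the run. The closure of $U$ is an instance of sort
stratification~\cite{Abadi}. The full signature is not stratified, as
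$\{x\}$ leads from elements back to sets, but Lemma~\ref{lem:shape} shows
that such terms are always supplied by a trigger.

Other termination criteria have been given in neighbouring settings. Lynch
and Miner~\cite{Lynch} obtain triggers from clause sets saturated under
resolution, and Suciu, Wang and Zhang~\cite{Suciu} give an acyclicity
condition for equality saturation.

\section{Conclusion and Future Work}

Instantiation termination for the set theory axiomatisation of~\cite{GGS}
follows from one syntactic check, one invariant and the pigeonhole principle.
The check, Lemma~\ref{lem:shape}, looks at one equation at a time, so it is
easy to repeat when an axiom or trigger is edited.

Like the original theorem, our result concerns traces of the model, which has
no theory solvers, and it says nothing about instantiation completeness. A
natural next case is the cardinality axioms of Dafny and Viper, where anchors
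would also have to account for terms produced by arithmetic reasoning.

\end{document}
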